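# The Log-Determinant of Random Multivariate Vandermonde Matrices and the Chernoff Information of Harmonic Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the detection of a noisy tensor with a Gaussian core and known Canonical Polyadic Decomposition (CPD) factors. At large Signal to Noise Ratio (SNR), the factors enter the Chernoff information through one number: the mean logarithm $\mathcal L$ of the non-zero eigenvalues of a Gram matrix. In array processing the factors are Vandermonde matrices, and a single square factor of size $N$ with independent uniform nodes on the unit circle has $\mathbb E\mathcal L=-\log N$. We study $Q$-order tensors of arbitrary sizes $N_1\ge\dots\ge N_Q$ with independent factors, the first of this kind and each of the others either of this kind or Gaussian. At the critical rank $R=N_1\cdots N_Q$ we prove that
$$\mathbb E\mathcal L=-\frac{\log N_1}{N_2\cdots N_Q}+O(Q),$$
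and the lower bound holds at every rank. For fixed $Q$, the loss at critical rank is therefore bounded exactly when the number of slices is at least of order $\log N_1$. In particular, take $N$ uniform points on a torus of fixed dimension at least two, and $N$ frequencies filling a cube. The resulting Vandermonde determinant is, in geometric mean, within a factor $C^N$ of Hadamard's bound. We extend this to frequencies filling dilates of a fixed convex body. The lower bound is proved by comparing independent nodes with nodes placed by an online load-balancing rule.

**Keywords:** Chernoff information; minimal error probability; harmonic tensor; Khatri–Rao product; random Vandermonde matrix; logarithmic potential

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

The minimal Bayes' error probability for detecting a Gaussian signal in noise is governed by the Chernoff information. Pham, Boyer and Nielsen [1] evaluated it for large CPD tensors whose rank $R$ is proportional to the number of entries $N$. At large SNR, their optimal Chernoff parameter is
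$$s^\star\approx 1-\frac1{\log \mathrm{SNR}+\mathcal L},\tag{1}$$
where $\mathcal L$ is the mean logarithm of the non-zero eigenvalues of the Gram matrix of the rank-one terms. Up to normalization, $-\mathcal L$ is the high-SNR power offset of communication theory [2]. For Gaussian factors and $R/N\to c<1$, the Marchenko–Pastur law gives the value $-1-\frac{1-c}{c}\log(1-c)$, which stays bounded as $c\to1$.

In radar, direction finding and harmonic retrieval, the factors are Vandermonde matrices [3]. Their Khatri–Rao product is also the matrix that samples a multivariate trigonometric polynomial at irregular points. For random nodes it has full rank almost surely [3]. Its limiting spectral moments were computed by Ryan and Debbah [4] in one variable and by Nordio, Chiasserini and Viterbo [5] in several, but no formula for the limiting law is known. The conditioning bounds of Bass and Gröchenig [7] need $R/N$ to grow. Recent sharp estimates [8,9] concern deterministic configurations.

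The closest earlier work is that of Tucci and Whiting [6]. They studied the largest singular value in any number of variables, and the lower end of the spectrum in one variable. For a square matrix with uniform nodes, their Theorem 2 gives $\mathbb E\mathcal L=-\log N$, so the loss is unbounded. In several variables, Jensen's formula shows that $\mathbb E\mathcal L\ge-\log N$, because the unnormalized determinant is a non-zero polynomial with integer coefficients. The determinant no longer factorizes, and we know of no earlier bound of better order.

We determine $\mathbb E\mathcal L$ at $R=N$, up to an additive $O(Q)$, for all sizes $N_1\ge\dots\ge N_Q$. The first factor is Vandermonde with independent uniform nodes, and each other factor is an independent matrix of the same kind or a Gaussian one. We find that the univariate loss $\log N_1$ is divided by the number of slices $N_2\cdots N_Q$. Thus, in sampling language, uniform random sampling at exactly the Nyquist rate costs only a bounded number of decibels of mutual information, for a cubic spectrum in any fixed dimension $Q\ge2$.

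Several ingredients are borrowed. The substitution that merges two Vandermonde modes is used in [3] for the rank. Our balancing rule adapts the wavelet sign feedback of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [10]; see also [11]. We run it in the basis of Alpert, Beylkin, Coifman and Rokhlin [12]. The new step is to use such a rule, through a Lindeberg-type replacement, to bound the determinant of independent, uncontrolled nodes.

### 1.2. Paper Organisation

Section 2 defines the model and proves the comparison inequalities. Section 3 sets up the classification problem. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Harmonic Tensors and Logarithmic Potentials

Throughout, $\mathbb T$ is the unit circle and $Z,Z_1,Z_2,\dots$ are independent and uniform on $\mathbb T$. The letter $C$ denotes absolute constants that may change from line to line. Expectations of logarithms are understood in $[-\infty,\infty)$.

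### 2.1. Preliminary Definitions

**Definition 1.** *Let $\mathbf v_n(z)=n^{-1/2}(1,z,\dots,z^{n-1})^T$. An $N_q\times R$ factor $\boldsymbol\Phi^{(q)}$ is* harmonic *if its columns are independent copies of $\mathbf v_{N_q}(Z)$. It is* Gaussian *if its entries are independent $\mathcal{CN}(0,1/N_q)$ variables.*

**Definition 2.** *A* harmonic model *consists of independent factors of sizes $N_1\ge\dots\ge N_Q\ge1$. The first is harmonic, and each of the others is harmonic or Gaussian. We set*
$$\boldsymbol\Phi=\boldsymbol\Phi^{(Q)}\odot\dots\odot\boldsymbol\Phi^{(1)},\qquad N=\prod_qN_q,\qquad W=N/N_1,\qquad K=\min(N,R),$$
*where $\odot$ is the columnwise Kronecker (Khatri–Rao) product. With $\lambda_1,\dots,\lambda_K$ the $K$ largest eigenvalues of $\boldsymbol\Phi\boldsymbol\Phi^H$, let*
$$\hat\nu=\frac1K\sum_i\delta_{\lambda_i},\qquad \mathcal L=\frac1K\sum_i\log\lambda_i .$$

### 2.2. Comparison Inequalities

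For a finitely supported probability $p$ on $\mathbb T$, define
$$U(p)=\max_{\zeta\in\mathbb T}\sum_wp(w)\log|\zeta-w|.$$
The sum has mean zero in $\zeta$, so $0\le U(p)\le\log2$.

**Lemma 1.** *If $f$ is a polynomial of degree at most $d$, then $\sum_wp(w)\log|f(w)|\le\mathbb E\log|f(Z)|+d\,U(p)$.*

**Proof.** It suffices to treat $f(w)=w-\zeta$. For $|\zeta|\le1$, we have $\mathbb E\log|Z-\zeta|=0$, and the left side is at most $U(p)$ by the maximum principle. For $|\zeta|>1$, use $|w-\zeta|=|\zeta||w-1/\bar\zeta|$ on $\mathbb T$. □

**Lemma 2.** *Let $P$ be a polynomial of degree at most $d$ in each of $N$ variables. Let $w_1,\dots,w_N$ be random variables with values in a finite subset of $\mathbb T$, and let $p_r$ be the conditional law of $w_r$ given $w_1,\dots,w_{r-1}$. Then*
$$\mathbb E\log|P(Z_1,\dots,Z_N)|\ge\mathbb E\log|P(w_1,\dots,w_N)|-d\sum_r\mathbb EU(p_r).$$

**Proof.** Take the $Z_i$ independent of the $w_i$. Condition on $w_1,\dots,w_{r-1}$ and $Z_{r+1},\dots,Z_N$, and apply Lemma 1 in the $r$-th variable. Chain the $N$ resulting inequalities. □

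**Lemma 3.** *Let $R=N$. Replacing a Gaussian factor by a harmonic one increases $\mathbb E\mathcal L$ by at most Euler's constant $\gamma$. Replacing two harmonic factors of sizes $a$ and $b$ by one of size $ab$ increases it by at most $2\log2$.*

**Proof.** Replace one column at a time, with the rest fixed. For any vector $\boldsymbol\alpha$ and a Gaussian column $\mathbf g$, Jensen's inequality gives
$$\mathbb E\log|\boldsymbol\alpha^T\mathbf v_{N_q}(Z)|^2\le\log(\|\boldsymbol\alpha\|^2/N_q)=\mathbb E\log|\boldsymbol\alpha^T\mathbf g|^2+\gamma .$$
For the second claim, note that $\mathbf v_{ab}(Z)=\mathbf v_b(Z^a)\otimes\mathbf v_a(Z)$. Given $Z^a$, the law $p$ of $Z$ is uniform on the $a$-th roots of $Z^a$, so $U(p)=(\log2)/a$. Apply Lemma 1 to the argument of $\mathbf v_a$. □

### 2.3. Two Classical Bounds

**Theorem 1** (Freedman [13]). *Let $M$ be a martingale with $M(0)=0$ and increments bounded in modulus by $a$. Suppose that its conditional variances up to time $N$ sum to at most $v$. Then*
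$$\Pr\Big(\max_{r\le N}|M(r)|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2ay}\Big).$$

**Theorem 2** (Szegő; see [14, Chapter 6]). *Let $\varphi$ be a smooth real function on $\mathbb T$ with mean zero. The $n\times n$ Toeplitz determinant with symbol $e^\varphi$ is non-decreasing in $n$ and converges to $\exp\sum_{m\ge1}m|\hat\varphi(m)|^2$.*

## 3. Classification in the Chernoff Information Framework

### 3.1. Formulation of the Test

We use the complex version of the test in [1]. The detector knows $\boldsymbol\Phi$, and the vectorized tensor follows one of two equiprobable laws:
$$p_0=\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),\qquad p_1=\mathcal{CN}\big(\mathbf 0,\sigma^2(\mathbf I+\mathrm{SNR}\,\boldsymbol\Phi\boldsymbol\Phi^H)\big).$$
The minimal error probability is $P_e=\frac12\int\min(p_0,p_1)$.

### 3.2. The Chernoff Bound

For a probability $\nu$ on $(0,\infty)$ with $\int|\log\lambda|\,d\nu<\infty$, put
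$$\Psi_\nu(x)=\int\log(1+x\lambda)\,d\nu,\qquad \tilde\mu_\nu(s)=\Psi_\nu\big((1-s)\mathrm{SNR}\big)-(1-s)\Psi_\nu(\mathrm{SNR}).$$
The function $\tilde\mu_\nu$ is strictly concave and vanishes at $0$ and $1$. Denote its maximizer by $s^\star(\nu)$ and its maximum by $\mathcal C(\nu)$. Diagonalization gives $-\log\int p_0^{1-s}p_1^s=K\tilde\mu_{\hat\nu}(s)$, so the Chernoff information is $K\mathcal C(\hat\nu)$.

**Lemma 4.** *We have $0\le-\log(2P_e)-K\mathcal C(\hat\nu)\le\sqrt K/(1-s^\star(\hat\nu))$.*

**Lemma 5.** *Let $\nu$ be as above and $\ell=\int\log\lambda\,d\nu$. As $\mathrm{SNR}\to\infty$,*
$$s^\star(\nu)=1-\frac1{\log\mathrm{SNR}+\ell+o(1)},\qquad \mathcal C(\nu)=\log\mathrm{SNR}-\log\log\mathrm{SNR}-1+\ell+o(1).\tag{2}$$

**Proof.** See Appendix A for both lemmas. □

Lemma 4 is the usual tilting argument [15]. Lemma 5 extends Lemma 3 of [1] to laws whose support may reach zero.

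## 4. Chernoff Information of Harmonic Tensors

### 4.1. The Log-Determinant

**Result 1.** *There is an absolute constant $C_0$ such that the following holds for every harmonic model, with*
$$\Gamma=\frac{\log N_1}{W}+C_0Q .$$

*(a) For every rank $R$, we have $-\Gamma\le\mathbb E\mathcal L-\log(R/K)\le0$.*

*(b) For $R=N$, we have $\mathbb E\mathcal L\le-\dfrac{\log N_1}W+5$. This remains true if the columns of $\boldsymbol\Phi^{(Q)}\odot\dots\odot\boldsymbol\Phi^{(2)}$ are replaced by arbitrary unit vectors, even ones depending on $\boldsymbol\Phi^{(1)}$.*

**Proof.** See Appendices B and C. □

The idea of (a) is as follows. By Lemma 3 it suffices to treat two modes. If the nodes of the second mode are roots of unity, the determinant splits into univariate Vandermonde determinants. An independent assignment of columns to roots would bring back the univariate loss, which comes from density fluctuations at all scales. A slightly biased assignment shares these fluctuations almost equally among the roots. Lemma 2 charges only a constant per column, on average, for the bias.

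**Remark 1.** If all factors are harmonic and $R=N$, then $\mathcal L\le0$ by Hadamard's inequality. Hence $\Pr(\mathcal L\le-t\Gamma)\le1/t$ for every $t>0$.

### 4.2. Bounds for Any SNR

The natural benchmark is $\nu=\delta_{R/K}$. It corresponds to orthonormal columns if $R\le N$, and to a unit-norm tight frame if $R\ge N$.

**Result 2.** *For every harmonic model, every $x>0$ and every $\mathrm{SNR}>0$,*
$$\log\Big(1+e^{-\Gamma}\frac{xR}K\Big)\le\mathbb E\Psi_{\hat\nu}(x)\le\log\Big(1+\frac{xR}K\Big),\qquad \mathbb E\,\mathcal C(\hat\nu)\ge\mathcal C(\delta_{R/K})-\Gamma .$$
*For $R=N$, the gap $\mathcal C(\delta_1)-\mathcal C(\hat\nu)$ tends to $-\mathcal L$ as $\mathrm{SNR}\to\infty$, and this limit has mean $(\log N_1)/W+O(Q)$.*

**Proof.** The function $\log(1+x\lambda)$ is concave in $\lambda$, and convex and increasing in $\log\lambda$. Jensen's inequality, the identity $\mathbb E\sum_i\lambda_i=R$ and Result 1(a) give the bounds on $\mathbb E\Psi_{\hat\nu}$. These bounds differ by at most $\Gamma$, so $\mathbb E\tilde\mu_{\hat\nu}(s)\ge\tilde\mu_{\delta_{R/K}}(s)-\Gamma$ for every $s$. The last claim follows from Lemma 5 and Result 1. □

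### 4.3. Large Tensors at Large SNR

Consider a sequence of harmonic models with $Q$ fixed, $N\to\infty$ and $R/N\to c\in(0,\infty)$. The measures $\mathbb E\hat\nu$ have bounded first moments. We pass to any subsequence along which they converge weakly, and call the limit $\nu$.

**Result 3.** *Assume that $(\log N_1)/W$ is bounded, as is the case when $Q\ge2$ and all sizes grow at the same rate. Then, for every $c$, including $c=1$,*
$$\nu(\{0\})=0,\qquad\int|\log\lambda|\,d\nu<\infty .$$
*At each fixed SNR, $-N^{-1}\log P_e\to\min(1,c)\,\mathcal C(\nu)$ and $s^\star(\hat\nu)\to s^\star(\nu)$ in probability. The expansions (2) hold with a finite $\ell$.*

**Proof.** See Appendix D. □

### 4.4. Non-Rectangular Spectra

For a finite set $A\subset\mathbb Z^Q$, let $\boldsymbol\Phi_A=|A|^{-1/2}[\mathbf z_r^{\mathbf k}]_{\mathbf k\in A,\,r\le|A|}$, where the $\mathbf z_r$ are independent and uniform on $\mathbb T^Q$.

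**Result 4.** *Let $Q\ge2$, and let $\Omega\subset\mathbb R^Q$ be a compact convex set with non-empty interior. There is a constant $C_\Omega$ such that, for every integer $n\ge1$ with $A=n\Omega\cap\mathbb Z^Q$ non-empty,*
$$-C_\Omega|A|\le\mathbb E\log|\det\boldsymbol\Phi_A|^2\le0 .$$

**Proof.** See Appendix E. □

## 5. Illustrations

All the examples are at critical rank.

*Linear and planar arrays.* A uniform linear array with $n^2$ sensors has $\mathbb E\mathcal L=-2\log n$, whereas an $n\times n$ array has $\mathbb E\mathcal L\ge-C$. Both matrices are Khatri–Rao products, since $\mathbf v_{n^2}(z)=\mathbf v_n(z^n)\otimes\mathbf v_n(z)$. The unbounded gain comes from the independence of the two phases.

*Few slices.* Take a linear array with $n$ sensors and $W\le n$ Gaussian slices. At large SNR, the geometric mean $e^{-\mathbb E\mathcal L}$ of the power loss is of order $n^{1/W}$. By Result 1(b), no design of the second factor with unit columns improves this order.

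*Free fermions.* The determinantal point process with frequency set $A$ has joint density $|\det[\mathbf z_r^{\mathbf k}]|^2/N!$, where $N=|A|$. The Kullback–Leibler divergence of independent uniform points relative to this process equals $\log N!$ when $A$ is an interval. By Result 4, it is $O(N)$ for the lattice points of a ball in any fixed dimension $Q\ge2$.

## 6. Conclusions

For harmonic models of fixed order, the loss at critical rank is $(\log N_1)/W$ up to a bounded term. When this ratio is bounded, formula (1) holds in the large-size limit with a finite offset. We have not computed the offset $\int\log\lambda\,d\nu$, and we have not proved that $\mathcal L$ converges to it. Both questions are left for future work.

## Appendix A. Proofs of Lemmas 4 and 5

Let $\Lambda=\log(p_1/p_0)$ and $s=s^\star(\hat\nu)$. Then
$$p_0^{1-s}p_1^se^{-|\Lambda|}\le\min(p_0,p_1)\le p_0^{1-s}p_1^s .$$
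Under the law proportional to $p_0^{1-s}p_1^s$, the variable $\Lambda$ has mean zero and variance $-K\tilde\mu_{\hat\nu}''(s)\le K/(1-s)^2$. Jensen's inequality gives Lemma 4.

For Lemma 5, write $x=\mathrm{SNR}$ and $u=1-s$. Monotone convergence gives $\Psi_\nu(x)=\log x+\ell+o(1)$. The maximizer solves
$$\frac1u\Big(1-\int\frac{d\nu}{1+ux\lambda}\Big)=\Psi_\nu(x),$$
and the left side decreases in $u$. Since $\log\lambda$ is integrable,
$$\int\frac{d\nu}{1+y\lambda}\le\nu\big((0,y^{-1/2}]\big)+y^{-1/2}=o(1/\log y).$$
So, for fixed $\eta>0$ and $1/u=\log x+\ell\pm\eta$, the left side equals $\log x+\ell\pm\eta+o(1)$. This locates the maximizer. Substituting it into $\tilde\mu_\nu$ gives the second expansion. □

## Appendix B. Proof of Result 1(a)

The main task is the following two-mode bound. Let $1\le W\le n$ and $N=nW$. Let $\boldsymbol\Phi$ have the $N$ columns $\mathbf v_W(w_r)\otimes\mathbf v_n(z_r)$, with all nodes independent and uniform. We show that
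$$\mathbb E\log|\det\boldsymbol\Phi|^2\ge-n\log n-CN.\tag{A1}$$
For $W=1$, the Vandermonde product formula gives exactly $-n\log n$. So assume $W\ge2$, and put $\omega=e^{2\pi i/W}$. We use the following elementary facts, valid for $v\in\mathbb T$ and $0<\rho<1$:
$$|1-\rho v|^2=(1-\rho)^2+\rho|1-v|^2,\qquad \log n\le-\log(1-e^{-1/n})\le1+\log n.\tag{A2}$$

### B.1. A Basis with Small Potentials

Let $\kappa(x)=\log|1-e^{(-1+2\pi ix)/W}|$. For a real vector $b$ indexed by the *letters* $l\in\{0,\dots,W-1\}$, set
$$\|b\|_*=\sup_{\theta\in\mathbb R}\Big|\sum_lb(l)\kappa(l-\theta)\Big|.$$
If $p$ is a probability with $p(\omega^l)=(1+b(l))/W$, then
$$W\,U(p)\le1+\|b\|_*.\tag{A3}$$
Indeed, for $\zeta=e^{2\pi i\theta/W}$, (A2) gives $\log|\zeta-\omega^l|\le\frac1{2W}+\kappa(l-\theta)$. Also $\sum_l\kappa(l-\theta)=\log|1-e^{-1-2\pi i\theta}|<\frac12$.

Let $J=\lceil\log_2W\rceil$. The *blocks of level $j$* are the non-empty intersections of $\{0,\dots,W-1\}$ with the intervals $[k2^j,(k+1)2^j)$. Let $V_j$ be the space of vectors that are affine on each such block. Then $V_1=\mathbb R^W$, and $V_J$ consists of the affine vectors.

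For $2\le j\le J$, the orthogonal complement of $V_j$ in $V_{j-1}$ has an orthonormal basis in which each vector is supported in one block of level $j$, with at most two vectors per block. These vectors are orthogonal to affine functions, and we give them level $j$. Add a unit affine vector with zero sum, and give it level $J$.

We obtain an orthonormal basis $\{\psi\}$ of the zero-sum vectors. At level $j$ it has at most three vectors per block and at most $6W2^{-j}$ vectors in all. We claim that
$$\sum_{\psi\text{ of level }j}\Big|\sum_l\psi(l)\kappa(l-\theta)\Big|\le C2^{j/2}\qquad\text{for all }\theta.\tag{A4}$$

Write $\langle x\rangle=1+\operatorname{dist}(x,W\mathbb Z)$. By (A2), $e^{\kappa(x)}$ is comparable to $\langle x\rangle/W$. Differentiating twice then gives $|\kappa''(x)|\le C\langle x\rangle^{-2}$. Let $d$ be the distance from $\theta+W\mathbb Z$ to the interval spanned by the block of $\psi$. For each integer $k\ge0$, at most $C$ blocks have $k2^j\le d<(k+1)2^j$.

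- If $d\ge2^j$, Taylor's formula and $\|\psi\|_1\le2^{j/2}$ bound the term by $C2^{j/2}(2^j/d)^2$. These terms sum to at most $C2^{j/2}$.
- If $d<2^j$, which includes the affine vector, subtract the constant $\log(2^j/W)$ from $\kappa$. By Cauchy–Schwarz, the square of the term is at most $\sum_l\big(C+|\log(\langle l-\theta\rangle/2^j)|\big)^2\le C2^j$, where $l$ runs over the block.

This proves (A4).

### B.2. The Balancing Rule

For $\psi$ of level $j$, put $\varepsilon_\psi=8^{-j}$. Generate letters $X_1,X_2,\dots$ as follows. With $B_\psi(r)=\sum_{i\le r}\psi(X_i)$, let
$$\Pr(X_{r+1}=l\mid X_1,\dots,X_r)=\frac{1+b_r(l)}W,\qquad b_r=-\sum_\psi\varepsilon_\psi\operatorname{sgn}\big(B_\psi(r)\big)\,\psi .$$
This is a probability, because $b_r$ has zero sum and $\|b_r\|_\infty\le3/7$. By (A4), $\|b_r\|_*\le C$.

Fix $\psi$ and drop the index. The increments of $B$ are bounded by $1$. By orthonormality, their conditional mean is $-\varepsilon\operatorname{sgn}(B(r))/W$. Their conditional second moment is at most $2/W$. Let $M$ be the martingale part of $B$.

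Put $\eta=\varepsilon/4$ and $G(r)=\cosh(\eta B(r))$. We use $\cosh(u+y)\le\cosh u+y\sinh u+y^2\cosh u$ for $|y|\le\frac12$, together with $|\sinh u|\ge\cosh u-1$. They give
$$\mathbb E[G(r+1)\mid X_1,\dots,X_r]\le G(r)-\frac{\eta\varepsilon}{2W}\big(G(r)-2\big).$$
By induction $\mathbb EG(r)\le2$, and so $\mathbb EB(r)^2\le32\varepsilon^{-2}$.

For $r<r'$ and $L=(r'-r)/W$, splitting $B$ into martingale and drift gives $\mathbb E(B(r')-B(r))^2\le4L+2\varepsilon^2L^2$. Combining the two estimates,
$$\mathbb E\big(B_\psi(r')-B_\psi(r)\big)^2\le C\min\Big(\frac{r'-r}W,\ \varepsilon_\psi^{-2}\Big).\tag{A5}$$

Every run of positive values of $B$ starts at height at most $1$, and the drift is negative during the run. The symmetric statement holds for negative runs. Hence $B^*_\psi:=\max_{r\le N}|B_\psi(r)|\le1+2\max_{r\le N}|M(r)|$. Theorem 1, with $a=2$ and $v=2n$, gives
$$\mathbb E(B^*_\psi)^q\le C_q\,n^{q/2}\qquad(q\ge1).\tag{A6}$$

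### B.3. A Word with Equal Letter Counts

Let $D(r)$ be the vector of letter counts of $X_1,\dots,X_r$, with $r/W$ subtracted from each entry. Then $D(r)=\sum_\psi B_\psi(r)\psi$. Put
$$h=\lceil n^{3/4}\rceil,\qquad N'=(n-h)W,\qquad \mathcal G=\{\|D(r)\|_\infty<h\text{ for all }r\le N'\}.$$
We have $\|D(r)\|_\infty\le3J\max_\psi B_\psi^*$. Since $W\le n$, (A6) with $q=32$ gives
$$\Pr(\mathcal G^c)\le CWJ^{32}n^{-8}\le CN^{-3}.\tag{A7}$$

Define a word $Y_1,\dots,Y_N$ in two stages.

1. Copy $X$ up to the time $T$, which is the first $r$ with $\|D(r)\|_\infty\ge h$, or $N'$ if that is earlier.
2. Append, in uniformly random order, the letters needed to make every count equal to $n$.

The second stage is well defined. Before time $T$ every count is below $N'/W+h=n$, so at time $T$ every count is at most $n$.

On $\mathcal G$ we have $T=N'$. Writing $D=D(N')$, the second stage then has $hW$ letters, of which $h-D(l)<2h$ are equal to $l$. For $r<r'$, this bound, the bound $2/W$ on the transition probabilities of $X$, and (A7) give
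$$\Pr(Y_r=Y_{r'})\le 2/W+\Pr(\mathcal G^c)\le C/W.\tag{A8}$$

Let $p_r$ be the conditional law of $\omega^{Y_r}$ given the preceding letters. We claim that
$$W\sum_{r\le N}\mathbb EU(p_r)\le CN.\tag{A9}$$
By (A3), each step of the first stage contributes at most $C$. By (A7) and $U\le\log2$, the second stage contributes at most $C$ in total on $\mathcal G^c$.

Now condition on a first stage in $\mathcal G$. When $k$ letters remain, the next letter has law $(1+b)/W$, where $b(l)=\frac Wk\#\{i>N-k:Y_i=l\}-1$. The mean of $b$ is $-D/h$. A sum of $k$ unimodular numbers sampled without replacement has variance at most $k$. The expansion $\kappa(x)=-\operatorname{Re}\sum_{m\ge1}m^{-1}e^{m(-1+2\pi ix)/W}$ and (A2) therefore give
$$\mathbb E\|b+D/h\|_*\le Wk^{-1/2}(1+\log W).$$
Summing (A3) over $k\le hW$, the contribution of the second stage is at most
$$hW+W\|D\|_*+2W\sqrt{hW}\,(1+\log W).$$
The first and third terms are at most $CN$, since $W\le n$. For the middle term, (A4) and (A6) with $q=4$ give
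$$\mathbb E\|D\|_*\le C\sum_{j\le J}2^{j/2}\,\mathbb E\max_{\psi\text{ of level }j}B^*_\psi\le C\sum_{j\le J}2^{j/2}(W2^{-j})^{1/4}\sqrt n\le C\sqrt{Wn}\le Cn .$$
This proves (A9).

### B.4. The Determinant at the Balanced Word

Relabel $z_1,\dots,z_N$ in order of increasing argument. This does not change the law of $|\det\boldsymbol\Phi|$. Take $X$ and $Y$ independent of these nodes, and let $\boldsymbol\Phi_Y$ be the matrix with $w_r=\omega^{Y_r}$. Lemma 2, applied conditionally on the $z_r$, and (A9) give
$$\mathbb E\log|\det\boldsymbol\Phi|^2\ge\mathbb E\log|\det\boldsymbol\Phi_Y|^2-CN.\tag{A10}$$

The vectors $\mathbf v_W(\omega^l)$ are orthonormal, and each occurs $n$ times. Hence $|\det\boldsymbol\Phi_Y|$ is a product of $W$ univariate determinants. Summing over ordered pairs,
$$\log|\det\boldsymbol\Phi_Y|^2=\sum_{r\ne r':\,Y_r=Y_{r'}}\log|z_r-z_{r'}|-N\log n .$$

Let $\rho=e^{-1/n}$ and $g(v)=\log|1-\rho v|-\log|1-v|$. The function $g$ has mean zero on $\mathbb T$, and $g\ge-1/(2n)$ by (A2). Its positive part $g^+$ therefore has mean at most $1/(2n)$. By (A8) and independence,
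$$\mathbb E\sum_{r\ne r':\,Y_r=Y_{r'}}g(z_r\bar z_{r'})\le\frac CW\,\mathbb E\sum_{r\ne r'}g^+(z_r\bar z_{r'})\le CN .$$

We may thus replace $\log|z_r-z_{r'}|$ by $\log|1-\rho z_r\bar z_{r'}|$. Put $S_0(m)=\sum_rz_r^m$ and $S_\psi(m)=\sum_r\psi(Y_r)z_r^m$. Expanding the logarithm and applying Parseval's identity in the letters gives
$$\sum_{r\ne r':\,Y_r=Y_{r'}}\log|1-\rho z_r\bar z_{r'}|=-N\log(1-\rho)-\sum_{m\ge1}\frac{\rho^m}m\Big(\frac{|S_0(m)|^2}W+\sum_\psi|S_\psi(m)|^2\Big).$$
Since $\mathbb E|S_0(m)|^2=N$, (A2) yields
$$\mathbb E\log|\det\boldsymbol\Phi_Y|^2\ge-n\log n-CN-\mathbb E\sum_\psi\sum_{m\ge1}\frac{\rho^m}m|S_\psi(m)|^2.\tag{A11}$$

It remains to bound the last expectation by $CN$. Since $\sum_\psi|S_\psi(m)|^2\le N^2$, the event $\mathcal G^c$ contributes at most $C$. On $\mathcal G$ we have $S_\psi=S'_\psi+S''_\psi$, where
$$S'_\psi(m)=\sum_{r\le N'}\psi(X_r)z_r^m,\qquad S''_\psi(m)=\sum_{r>N'}\psi(Y_r)z_r^m .$$

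*First stage.* Let $\psi$ have level $j$, and let $\xi=\sum_{r\le N'}\psi(X_r)\delta_{z_r}$. Let $F$ be a power of two, and let $I$ be an arc of normalized length $1/(4F)$. The indices of the nodes in $I$ form at most two intervals, of total expected length $N/(4F)$. By (A5) and the concavity of the minimum,
$$\mathbb E\,\xi(I)^2\le C\min(n/F,64^j).$$
By Parseval's identity, the average of $\xi(I)^2$ over the rotations of $I$ is at least
$$\sum_{m\ge1}|S_\psi'(m)|^2\,\frac{\sin^2(\pi m/(4F))}{\pi^2m^2}.$$
The squared sine is at least $1/2$ for $F\le m<2F$, so
$$\sum_{F\le m<2F}\frac{\mathbb E|S'_\psi(m)|^2}m\le C\min(n,64^jF).$$
Multiply by $\rho^F=e^{-F/n}$ and sum over $F=1,2,4,\dots$. The ranges $F\le n64^{-j}$ and $F>n$ contribute at most $Cn$, and at most $6j+1$ values of $F$ lie between them. The total is at most $Cjn$. Summing over $\psi$ gives at most $Cn\sum_jjW2^{-j}\le CN$.

*Second stage.* Condition on the nodes and on a first stage in $\mathcal G$. The $k=hW\ge2$ values $\psi(Y_r)$ with $r>N'$ are a uniformly permuted list. Their sum is $-B_\psi(N')$, and their sum of squares is at most $2h$. So $S_\psi''(m)$ has mean of modulus at most $|B_\psi(N')|$. Its variance is at most $\frac k{k-1}\,2h\le4h$. By (A5),
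$$\sum_\psi\mathbb E\big[|S''_\psi(m)|^2\mathbf 1_{\mathcal G}\big]\le4hW+C\sum_jW2^{-j}\min(n,64^j)\le CWn^{5/6}.$$
Summing against $\rho^m/m$ gives at most $CWn^{5/6}(1+\log n)\le CN$.

Together with (A10) and (A11), these bounds prove (A1).

### B.5. Any Order and Any Rank

First let $R=N$. By Lemma 3, making all factors harmonic and merging modes $2,\dots,Q$ increases $\mathbb E\mathcal L$ by at most $2(Q-1)$. Two modes remain, of sizes $N_1$ and $W$. If $W\le N_1$, apply (A1). Otherwise apply it with the modes exchanged, and use $W\le N_1^{Q-1}$:
$$W\log W\le N(Q-1)\frac{\log N_1}{N_1}\le QN .$$
In both cases $\mathbb E\mathcal L\ge-\Gamma$.

For $R<N$, the quantity $R\mathcal L$ is the sum over $r\le R$ of the log squared distance from column $r$ to the span of the earlier columns. The columns are i.i.d., so the expectations of these terms are non-increasing in $r$. The average of the first $R$ is therefore at least the average of the first $N$.

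For $R>N$, the Cauchy–Binet formula writes $\det(\boldsymbol\Phi\boldsymbol\Phi^H)$ as a sum of $\binom RN\ge(R/N)^N$ squared minors. Each is distributed as in the square case. Concavity of the logarithm gives $\mathbb E\mathcal L\ge\log(R/N)-\Gamma$.

Finally, $\mathbb E\mathcal L\le\log(R/K)$ by Jensen's inequality. □

## Appendix C. Proof of Result 1(b)

Write $n=N_1$ and $\rho=e^{-1/n}$, and let the columns be $\mathbf a_r\otimes\mathbf v_n(z_r)$. We may assume $\|\mathbf a_r\|=1$, because $\mathbb E\log\|\mathbf a_r\|^2\le0$ in a harmonic model.

For a smooth positive weight $\beta$ on $\mathbb T$, let $\mathbf T=n\,\mathbb E_Z[\beta(Z)\mathbf v_n(Z)\mathbf v_n(Z)^H]$ be its Toeplitz matrix, and let
$$\chi_{n,\beta}(z)=n\beta(z)\,\mathbf v_n(z)^H\mathbf T^{-1}\mathbf v_n(z)=\sup_{\deg f<n}\frac{\beta(z)|f(z)|^2}{\mathbb E_Z[\beta(Z)|f(Z)|^2]} .$$
Taking a trace shows that $\mathbb E_Z\chi_{n,\beta}(Z)=n$. Hadamard's inequality for $(\mathbf I_W\otimes\mathbf T^{-1/2})\boldsymbol\Phi$ gives
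$$\log|\det\boldsymbol\Phi|^2\le W\log\det\mathbf T-\sum_r\log\beta(z_r)+\sum_r\log\frac{\chi_{n,\beta}(z_r)}n.\tag{A12}$$

Choose $\beta(z)=\prod_r|1-\rho z\bar z_r|^{-2/W}$. Then $\log\beta$ has mean zero, and for $m\ge1$ its $m$-th Fourier coefficient is $\rho^m\overline{S_0(m)}/(Wm)$. By Theorem 2, the first two terms on the right of (A12) sum to at most
$$\frac1W\sum_{m\ge1}\frac{\rho^{2m}-2\rho^m}m\,|S_0(m)|^2 .$$
By (A2), the expectation of this expression is at most $-n\log n$.

For the last term, let $\beta_r$ be $\beta$ with its $r$-th factor removed, and let $q_r(z)=n^{-1}\sum_{k<n}(z\bar z_r)^k$. On $\mathbb T$ we have $|q_r(z)|\le\min(1,2/(n|z-z_r|))$. Also $n(1-\rho)\ge1/e$. Hence
$$|q_r(z)|\le(1+2e)\frac{1-\rho}{|1-\rho z\bar z_r|}\le7\Big(\frac{1-\rho}{|1-\rho z\bar z_r|}\Big)^{1/W}.$$
It follows that $\beta_r|fq_r|^2\le49(1-\rho)^{2/W}\beta|f|^2$ on $\mathbb T$. At $z=z_r$, equality holds without the factor $49$. Since $\deg(fq_r)<2n$, we obtain
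$$\chi_{n,\beta}(z_r)\le49\,\chi_{2n,\beta_r}(z_r).$$
The node $z_r$ is independent of $\beta_r$, so the right side has mean $98n$. By Jensen's inequality, the last term of (A12) has mean at most $N\log98<5N$. □

## Appendix D. Proof of Result 3

By Result 1(a), the quantities $\mathbb E\int|\log\lambda|\,d\hat\nu\le2R/K-\mathbb E\mathcal L$ are bounded. The function $|\log\lambda|$, with value $+\infty$ at zero, is lower semicontinuous. It is therefore $\nu$-integrable, and $\nu(\{0\})=0$.

The first moments are bounded, so $\mathbb E\Psi_{\hat\nu}(x)\to\Psi_\nu(x)$. Removing a column $\boldsymbol\phi$ changes $K\Psi_{\hat\nu}(x)=\log\det(\mathbf I+x\boldsymbol\Phi\boldsymbol\Phi^H)$ by at most $\log(1+x\|\boldsymbol\phi\|^2)\le\sqrt x\,\|\boldsymbol\phi\|$. The Efron–Stein inequality gives $\operatorname{Var}\Psi_{\hat\nu}(x)\le xR/K^2\to0$.

Thus $\tilde\mu_{\hat\nu}(s)\to\tilde\mu_\nu(s)$ in probability for each $s$. These functions are concave, and the limit has a unique interior maximizer, so the maximizers and the maxima converge in probability. Lemmas 4 and 5 finish the proof. □

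## Appendix E. Proof of Result 4

The upper bound is Hadamard's inequality. For the lower bound, put $\mathcal M(A)=\mathbb E\log|\det[\mathbf z_r^{\mathbf k}]|^2$. This quantity is invariant under integer translations of $A$.

Suppose $A=A_1\sqcup A_2$, where the $q$-th coordinate of every point of $A_2$ exceeds that of every point of $A_1$. Multiply the $q$-th coordinate of the first $|A_2|$ nodes by an independent uniform $Z$. The law of the nodes is unchanged. The determinant becomes a Laurent polynomial in $Z$. By Laplace expansion, its leading coefficient is, up to sign, the product of a determinant for $A_1$ and one for $A_2$. Jensen's formula gives
$$\mathcal M(A)\ge\mathcal M(A_1)+\mathcal M(A_2).$$

Translate $A$ into the positive orthant, and partition it into the maximal dyadic cubes $B$ of lattice points that it contains. This partition is reached by successive cuts of the above type. Since $Q\ge2$, Result 1(a) gives $\mathcal M(B)\ge|B|(\log|B|-1-C_0Q)$ for every cube. Therefore
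$$\frac1{|A|}\mathbb E\log|\det\boldsymbol\Phi_A|^2\ge-1-C_0Q-\sum_B\frac{|B|}{|A|}\log\frac{|A|}{|B|}.$$

A maximal cube of side $2^j$ lies within distance $2^{j+1}\sqrt Q$ of the boundary of the dilated body. By convexity, such cubes contain at most $C_\Omega2^jn^{Q-1}$ points in total. Moreover, $|A|$ is comparable to $n^Q$. The last sum is thus at most
$$C_\Omega\sum_{j:\,2^j\le C_\Omega n}\frac{2^j}n\Big(1+\Big|\log\frac n{2^j}\Big|\Big),$$
which is bounded uniformly in $n$. □
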